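# SHARP LATENT SOURCE IDENTIFICATION VIA PAIRWISE CUMULANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Triplet Difference learns latent causal structure from cumulants that involve only two observed variables at a time. It assumes two pure children per latent variable, so $p$ observed variables support at most $p/2$ latent ones. We ask how many latent variables the same statistics can identify without pure children. For orders two and three, generic coefficients and $p\ge6$, the mixing matrix is determined up to finitely many choices exactly when there are at most $3(p-2)/2$ latent variables. With one fewer, it is unique. More generally, take any $t$ orders that supply $s$ cumulants per pair, other than covariance alone. We prove that $s(p-t)/2$ is always attainable and is the exact threshold once $p\ge st(t-1)$. We also allow edges between observed variables. Pairwise cumulants of orders two and three then identify the causal order of a generic complete DAG under as many as $p-3$ pervasive latent confounders.

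## 1 INTRODUCTION

Latent causal discovery infers hidden variables from the dependence they induce among measurements. In linear non-Gaussian models, this dependence is governed by a mixing matrix, whose columns are the total effects of the independent noise terms. The joint distribution determines these columns (Eriksson & Koivunen, 2004), but practical methods use only a small summary of it.

The Triplet Difference (TD) of Anonymous (2027) uses a particularly small one. Although TD is indexed by three variables, each of its cumulants involves only two, so it is a function of a table with $O(p^2)$ entries. Existing guarantees for such pairwise statistics have two limitations. (1) *Few latent variables:* TD, like the Triad constraint (Cai et al., 2019), assumes two pure children per latent variable. (2) *High orders:* methods that allow arbitrary confounding analyze one pair at a time, and use orders above $r+2$ for a pair with $r$ confounders (Schkoda et al., 2024; Cai & Hara, 2026).

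In this paper, we show that the table itself imposes neither limitation. The key idea is to add observed variables one at a time. The cumulants involving a new variable can be divided so that one part identifies new latent sources and the other part extends the old ones. No equation is wasted, provided that a source may be identified half at one step and half at the next.

Our contributions are as follows. (1) We determine how many generic latent sources pairwise cumulants identify, for every set of orders and all $p$ above an explicit bound. At orders two and three, this is about three times the number that two pure children allow. (2) We prove global uniqueness up to one source below the threshold. (3) We show that orders two and three identify a causal order under a number of confounders that grows linearly with $p$.

## 2 PRELIMINARY

### 2.1 LINEAR NON-GAUSSIAN LATENT CAUSAL MODEL

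We consider $p\ge3$ observed and $r\ge1$ latent variables satisfying

$$\mathbf L=\mathbf A\mathbf L+\mathbf E_L,\qquad \mathbf X=\mathbf B\mathbf L+\mathbf E_X, \tag{1}$$

where $\mathbf A$ is acyclic and the noise terms are independent and non-Gaussian. Thus $\mathbf X=\mathbf M\mathbf E_L+\mathbf E_X$, with *mixing matrix* $\mathbf M=\mathbf B(\mathbf I-\mathbf A)^{-1}$. We call the entries of $\mathbf E_L$ *sources*. No entry of $\mathbf B$ is assumed to vanish.

The noise laws have infinite support and the required finite moments, so their cumulants range over an open set. *Generic* means outside a proper algebraic subset of the coefficients and noise cumulants. For any fixed $\mathbf A$, a generic $\mathbf B$ gives a generic $\mathbf M$.

### 2.2 CUMULANTS

Let $\mathcal C(X_i^a,X_j^b)$ be the joint cumulant of $a$ copies of $X_i$ and $b$ copies of $X_j$. Let $\kappa_{d,z}$ be the $d$-th cumulant of source $z$. For $i\ne j$ and $a,b\ge1$,

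$$\mathcal C(X_i^a,X_j^b)=\sum_{z=1}^r\kappa_{a+b,z}M_{iz}^aM_{jz}^b. \tag{2}$$

**Definition 2.1 (Pairwise Table).** Let $D\subset\{2,3,\dots\}$ be finite, with $n=\max D\ge3$. The table $\mathcal P_D$ consists of the cumulants (2) with $a+b\in D$. We write

$$t=|D|,\qquad s=\sum_{d\in D}(d-1),\qquad \phi_D(p)=\frac{s(p-t)}2.$$

Univariate cumulants are omitted because the free cumulants of $\mathbf E_X$ absorb them.

**Definition 2.2 (Identification).** For generic parameters, consider all models with at most $r$ sources and the same table. The table *finitely identifies* $\mathbf M$ if these models have finitely many mixing matrices, up to scaling and permuting columns. It *uniquely identifies* $\mathbf M$ if they have only one. The competing models need not be generic.

## 3 MOTIVATION: THE STATISTICS BEHIND THE TRIPLET DIFFERENCE

The third-order TD is $\tau_{(i,j|k)}=\rho_{ik}-\rho_{jk}$, where

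$$\rho_{ik}=\frac{\mathcal C(X_i,X_k^2)\,\mathcal C(X_i,X_k)}{\mathcal C(X_i^2,X_k)}.$$

It is a function of $\mathcal P_{\{2,3\}}$, and its $n$-th order version is a function of $\mathcal P_{\{2,n\}}$.

The table $\mathcal P_D$ has $s\binom p2$ entries, and each source has $p+t-1$ parameters once its scale is fixed. Since

$$s\binom p2=(p+t-1)\,\phi_D(p)+s\binom t2, \tag{3}$$

counting suggests a capacity of about $\phi_D(p)$ sources. Counting can mislead: covariances alone cannot identify even two sources, because the sources can be rotated. We must show that no comparable degeneracy remains when a higher order is present.

## 4 STARS: ALGEBRAIC CERTIFICATES FOR SEPARATING SOURCES

Index the table by the monomials $\alpha=\kappa_dx_i^ax_j^b$ with $i<j$, $a,b\ge1$ and $a+b=d\in D$. We call them *rows*, and denote their set by $S_p=S_p(D)$. If $\theta_z$ collects the loadings and cumulants of source $z$, then entry $\alpha$ equals $\sum_z\alpha(\theta_z)$.

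Changing $x_i$ and $\kappa_d$ at relative rates $u_i$ and $\lambda_d$ changes $\alpha$ at the relative rate

$$\xi(\alpha)=\lambda_d+au_i+bu_j.$$

Let $V$ be the space of all $\xi=(u,\lambda)$, modulo the rescaling direction $u_i=1$, $\lambda_d=-d$. We may therefore set any one $u_i$ to zero.

**Definition 4.1.** A set of rows $R$ *resolves $r$ sources* if, for generic $\theta_1,\dots,\theta_r$, the Jacobian system

$$\sum_{z=1}^r\alpha(\theta_z)\,\xi_z(\alpha)=0\qquad(\alpha\in R) \tag{4}$$

has only the zero solution in $V^r$. A source is *pinned* on a set $I$ of variables if we admit only those $\xi_z$ whose $u$ is constant on $I$.

It suffices to verify this at one complex parameter value. We call $H\subseteq R$ *separated in $R$* if some real $\ell\in V$ is positive on $H$ and negative on $R\setminus H$.

**Lemma 4.2 (Separation).** *Let $H$ be separated in $R$. If $H$ resolves $q$ sources and $R\setminus H$ resolves $r$, then $R$ resolves $q+r$. The same holds when some of the sources are pinned.*

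Now add a variable $y$ to $x_1,\dots,x_p$. The $sp$ rows containing $y$ are called *new*.

**Lemma 4.3 (Extension).** *If a set of old rows resolves $r$ sources on $p$ variables, then together with any $r$ new rows it resolves $r$ sources on $p+1$ variables.*

Within order $d$, give the new row $\kappa_dy^{d-b}x_j^b$ the index $(b-1)p+j$. For integers $0\le h_d\le(d-1)p$, let $H(h)$ contain the first $h_d$ new rows of each order $d$.

**Lemma 4.4 (Stars).** *Every $H(h)$ is separated in $S_{p+1}$. If $h_d=pg_d+q$, where the $g_d$ are nonnegative integers with sum $q$, then $H(h)$ resolves $q$ sources.*

We call the latter set a *$q$-star* centered at $y$. It has $q(p+t)$ rows, exactly one for each unknown.

Each new variable should contribute $s/2$ sources. When $s$ is odd, we introduce a source pinned on about half of the variables and release it at the next step.

**Lemma 4.5 (Completion).** *Suppose $S_p$ resolves $r$ sources when the last is pinned on $k+1$ variables. Let $R$ consist of $r+k$ new rows, including both $\kappa_ny^2x_j^{n-2}$ and $\kappa_nyx_j^{n-1}$ for $k+1$ values of $j$. Then $S_p\cup R$ resolves $r$ sources with none pinned.*

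**Proposition 4.6.** *For every $D$ and $p\ge t$, there is $D'\subseteq D$ containing $n$ such that $S_p(D')$ resolves $\lfloor\phi_D(p)\rfloor$ sources.*

## 5 PAIRWISE CUMULANT BASED IDENTIFICATION

### 5.1 IDENTIFICATION OF LATENT SOURCES

**Theorem 5.1.** *In model (1):*

1. *If $r\le s(p-t)/2$, then $\mathcal P_D$ finitely identifies $\mathbf M$.*
2. *If $r\le s(p-t)/2-1$, then $\mathcal P_D$ uniquely identifies $\mathbf M$.*
3. *If $r>s(p-t)/2$ and $p\ge st(t-1)$, then $\mathcal P_D$ does not finitely identify $\mathbf M$.*

Table 1: The largest finitely identifiable number of sources.

| Orders $D$ | Threshold | Exact for |
|---|---|---|
| $\{2,3\}$ (TD) | $\lfloor 3(p-2)/2\rfloor$ | $p\ge6$ |
| $\{2,n\}$ ($n$-th order TD) | $\lfloor n(p-2)/2\rfloor$ | $p\ge2n$ |
| $\{n\}$ | $\lfloor (n-1)(p-1)/2\rfloor$ | $p\ge3$ |
| $\{2,3,4\}$ | $3(p-3)$ | $p\ge36$ |

The distribution depends on $(\mathbf A,\mathbf B)$ only through $\mathbf M$. In the range of part 2, the table therefore reveals everything about them that the whole distribution does. Separating $\mathbf A$ from $\mathbf B$ requires structural assumptions in either case.

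**Example 5.2.** *Anonymous (2027) analyze 12 industry portfolios, where two pure children allow at most 6 latent variables. For a generic model with $p=12$, the same 198 statistics identify 14 sources uniquely and 15 up to finitely many choices. With 16 sources, a continuum of mixing matrices fits them exactly.*

### 5.2 IDENTIFICATION OF CAUSAL ORDER UNDER PERVASIVE CONFOUNDING

We next drop the purity assumption and let

$$\mathbf X=\boldsymbol\Lambda\mathbf X+\mathbf B\mathbf L+\mathbf E_X, \tag{5}$$

with $\boldsymbol\Lambda$ supported on a DAG $G$. Then $\mathbf X=\mathbf T\mathbf E_X+\mathbf M\mathbf E_L$, where $\mathbf T=(\mathbf I-\boldsymbol\Lambda)^{-1}$ and now $\mathbf M=\mathbf T\mathbf B(\mathbf I-\mathbf A)^{-1}$. Let $\mathcal P^+$ consist of $\mathcal P_{\{2,3\}}$ and the univariate cumulants of orders two and three.

**Theorem 5.3.** *For generic parameters of model (5):*

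1. *For every DAG $G$ and $r\le p-2$, only finitely many $(\boldsymbol\Lambda,\mathbf M)$ with graph $G$ and $r$ sources yield the same $\mathcal P^+$, up to scaling the sources.*
2. *Let $G$ be complete and $r\le p-3$. Every acyclic model with at most $r$ sources and the same $\mathcal P^+$ has the same causal order. It also has the same columns $[\mathbf T,\mathbf M]$, up to scaling and permutation.*
3. *If $G$ is complete and $r\ge p-1$, the finiteness in part 1 fails.*

Part 2 determines every direct effect among the observed variables except those leaving the first one. That variable's noise can be exchanged with a confounder without changing the distribution (Salehkaleybar et al., 2020).

## 6 COMPLEXITY ANALYSIS

For fixed $D$ and $N$ samples, estimating the table takes $O(Np^2)$ time, and no three variables need ever be measured together. By Theorem 5.1, a single order $n\ge3$ identifies $r$ sources uniquely once $n\ge1+2(r+1)/(p-1)$. It cannot do so if $n<1+2r/(p-1)$. Pooling the pairs thus reduces the required order from linear in $r$ to about $2r/p$. We give no polynomial-time algorithm for inverting the table.

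## 7 CONCLUSION

The statistics behind the Triplet Difference identify as many generic latent sources as parameter counting permits, once $p\ge st(t-1)$. They also identify a causal order under nearly $p$ confounders. We leave open uniqueness at the single value $r=\lfloor\phi_D(p)\rfloor$, the exact threshold for smaller $p$, and global uniqueness for sparse graphs.

## A PROOFS OF THEOREMS

We repeatedly use the following fact.

**(V)** When distinct monomials are evaluated at generic points, every minor of the resulting matrix is nonzero. Indeed, the terms in the expansion of a minor are distinct monomials.

### A.1 PROOFS OF THE LEMMAS

**Proof of Lemma 4.2.** Let $\ell=(u,\lambda)$ separate $H$. For the first $q$ sources, multiply $x_i$ by $w^{u_i}$ and $\kappa_d$ by $w^{\lambda_d}$. This multiplies $\alpha(\theta_z)$ by $w^{\ell(\alpha)}$. Divide each equation $\alpha\in H$ of (4) by $w^{\ell(\alpha)}$.

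As $w\to\infty$, the matrix tends to a block-diagonal matrix. Its blocks are the system on $H$ for the first $q$ sources and the system on $R\setminus H$ for the others. Both are injective, so the matrix is injective for large $w$. Restricting the $\xi_z$ to fixed subspaces does not affect the argument. □

**Proof of Lemma 4.3.** After normalization, the old rows force all coordinates of $\xi_z$ except $u_{y,z}$ to vanish. The new rows then give $\sum_z\alpha(\theta_z)u_{y,z}=0$, and (V) applies. □

**Proof of Lemma 4.4.** Take $u_y=0$ and $u_j=-1-j\delta$ for a small $\delta>0$. Within order $d$, the value $\lambda_d-b(1+j\delta)$ decreases strictly with the index. Every old row of that order has a still smaller value. A suitable choice of each $\lambda_d$ therefore separates $H(h)$.

For the second claim, use induction on $q$. Lower some positive $g_{d_0}$ by one to obtain a $(q-1)$-star $H(h')$. Let $j_0\equiv q\pmod p$. The difference $H(h)\setminus H(h')$ consists of:

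- $p+1$ consecutive rows of order $d_0$, of which the first and last involve $x_{j_0}$;
- one row of every other order.

Suppose $\xi$ vanishes on these rows, with $u_y=0$. The two order-$d_0$ rows involving $x_{j_0}$ give $\lambda_{d_0}=u_{j_0}=0$. The other rows of that order give $u=0$, and the remaining rows give $\lambda=0$. So the difference resolves one source, and Lemma 4.2 completes the induction. □

**Proof of Lemma 4.5.** Let $I$ be the set of the $k+1$ indices in the hypothesis on $R$. Since $S_p$ is symmetric in the variables, we may take the pinning to be on $I$. Fix generic old parameters and normalize $u_{1,z}=0$.

The old rows confine the old unknowns to a kernel $K$. Pinning imposes $k$ linear conditions, so $\dim K\le k$. Let $U$ be the direct sum of $K$ and the coordinate $u_{y,r}$, so that $\dim U\le k+1$. The only other unknowns are $u_{y,z}$ for $z<r$.

Split $R$ into *levels* $R_a$ according to the exponent $a\ge1$ of $y$. Let $F:U\to\mathbb C^R$ be the contribution of source $r$ to (4) when its new loading $y_r$ equals 1. Suppose $F(\xi)$ vanishes on level 2. Then

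$$\lambda_{n,r}+2u_{y,r}+(n-2)u_{j,r}=0\qquad(j\in I).$$

Hence $u_{j,r}$ is constant on $I$, the component in $K$ is zero, and then $u_{y,r}=0$. Thus every nonzero element of $U$ has an image whose highest nonzero level is at least 2.

By Gaussian elimination, choose a basis of $U$ whose images have linearly independent highest-level parts. These parts span a space $W=\bigoplus_{a\ge2}W_a$ with $W_a\subseteq\mathbb C^{R_a}$. In the equations indexed by $R$, the column of a basis vector with highest level $a$ equals $y_r^a$ times its highest-level part, plus $O(y_r^{a-1})$. Letting $y_r\to\infty$, it suffices to show that the remaining columns

$$\gamma_z=\sum_a a\,y_z^a\,w_{z,a}\qquad(z<r)$$

are independent modulo $W$ for some $y_1,\dots,y_{r-1}$. Here $w_{z,a}\in\mathbb C^{R_a}$ lists the values $\alpha(\theta_z)$ at $y_z=1$.

Expand the exterior product of the $\gamma_z$ modulo $W$ as a polynomial in the $y_z$. It is nonzero if we can assign levels $a(z)$ so that the vectors $w_{z,a(z)}$ are independent modulo $W$.

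Since $|R_1|\ge k+1$, we have $\sum_{a\ge2}|R_a|\le r-1$. Process the levels $a\ge2$ in turn. At each level at least $|R_a|$ sources are still unassigned, and by (V) their vectors span $\mathbb C^{R_a}$. Assign to this level $|R_a|-\dim W_a$ of them that form a basis modulo $W_a$. The number of sources left at the end is

$$r-1-(r+k-|R_1|)+\dim W\le|R_1|.$$

Assign these to level 1, where they are independent by (V). □

### A.2 PROOF OF PROPOSITION 4.6

Write $e=\min D-1$. We first establish two induction steps.

**One-variable step.** *Suppose $S_p$ resolves $r$ sources, and put $c=\lceil q/p\rceil$. If*

$$c\le e,\qquad q+tc\le s,\qquad sp-q(p+t)\ge r, \tag{6}$$

*then $S_{p+1}$ resolves $r+q$ sources.*

The first two inequalities allow integers $0\le g_d\le d-1-c$ with sum $q$, and hence a $q$-star. The third leaves at least $r$ other new rows. Apply Lemmas 4.2–4.4.

**Two-variable step.** *Let $s=2q+1$, and let $m=(p-t)/2$ be a nonnegative integer. Put $k=p-m$ and*

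$$c_1=\Big\lceil\frac{q+1}p\Big\rceil,\quad c_2=\Big\lceil\frac{q+1+m}p\Big\rceil,\quad c_3=\Big\lceil\frac q{p+1}\Big\rceil,\quad c_4=\Big\lceil\frac{q+1+k}{p+1}\Big\rceil.$$

*If $S_p$ resolves $sm$ sources and*

$$c_1\le e,\qquad c_2\le n-1,\qquad (t-1)c_1+c_2\le q+1, \tag{7}$$

$$c_3\le e,\qquad c_4\le n-2,\qquad (t-1)c_3+c_4\le q, \tag{8}$$

*then $S_{p+2}$ resolves $sm+s$ sources.*

By (7), there is a $q$-star $H(h)$ with $g_n\le n-1-c_2$ and $g_d\le d-1-c_1$ for $d\ne n$. Put $h^+_n=h_n+1+m$, and $h_d^+=h_d+1$ otherwise. Then $h^+_d\le(d-1)p$ for all $d$.

The set $H(h^+)\setminus H(h)$ has one row of each order involving a common variable $x_{j_0}$. It also has one row of order $n$ for each of $m$ further variables. Pin a source on all variables other than these $m$. There are $k+1$ of them, including $y$ and $x_{j_0}$. With $u=0$ on the pinned variables, the rows give $\lambda=0$ and then $u=0$, so they resolve the pinned source.

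There remain $sp-q(p+t)-t-m=sm$ new rows. By Lemmas 4.2–4.4, $S_{p+1}$ resolves $r_1=sm+q+1$ sources with one of them pinned.

Now add the second variable. By (8), it has a $q$-star with $g_n\le n-2-c_4$. This leaves

$$s(p+1)-q(p+1+t)=r_1+k$$

new rows, including the last $(p+1)+(k+1)$ rows of order $n$. Since $k\le p$, Lemma 4.5 applies. Lemma 4.2 then gives $r_1+q=sm+s$ sources.

**The induction.** Let $P$ be the target number of variables. We use induction on $t$ and then on $P$, the case $P=t$ being trivial. If $s$ is odd and $P-t$ is even, use the two-variable step with $p=P-2$. Otherwise use the one-variable step with $p=P-1$ and $q=\lfloor s/2\rfloor$.

In both cases $r=\phi_D(p)$ is an integer and the step yields $\lfloor\phi_D(P)\rfloor$. The last inequality of (6) holds because $q\le s/2$. We check the other hypotheses, deferring four exceptions.

*Case 1: $t=1$.* Here $e=s$, and (6) follows from $c\le q$. Condition (7) follows from $c_1\le c_2\le q+1$. Condition (8) reduces to $2qp\ge p+3$. This fails only for $q=p=1$, which is exception (a).

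*Case 2: $t\ge2$.* Removing $\min D$ from $D$ increases $\phi_D(P)$ by $[s-e(P-t+1)]/2$. If this is nonnegative, we are done by induction. Since also $s\ge te+\binom t2$, we may assume

$$t(e+1)\le s+1\le e(P-t+1). \tag{9}$$

In particular $P\ge2t$, so $p\ge t$.

By induction, some $S_p(D')$ resolves $r$ sources, which forces $u_z=0$ after normalization. By (9), $r\le e(p+1)(p-2)/2\le e\binom p2$. Every order therefore has at least $r$ rows, and (V) forces all $\lambda_{d,z}=0$. Hence $S_p(D)$ itself resolves $r$ sources.

*Condition (6).* By (9), $q<ep/2$. So $c\le\lceil e/2\rceil\le e$ and $tc\le\lfloor(s+1)/2\rfloor=s-q$.

*Condition (7).* For the two-variable step, (9) gives $2(q+1)\le e(p+3-t)$. If $t\ge3$, then $c_1\le\lceil e/2\rceil$ and $c_2\le\lceil(e+1)/2\rceil\le e$. Hence

$$(t-1)c_1+c_2\le t(e+1)/2\le q+1.$$

If $t=2$, then $p$ is even, and $p=2$ is exception (b). For $p\ge4$ we have $c_1\le e$ and $c_2\le c_1+1\le n-1$. When $q\ge2$, we get $c_1+c_2\le2\lceil(q+1)/4\rceil+1\le q+1$. When $q=1$, we get $c_1=c_2=1$.

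*Condition (8).* We have $c_3\le\lceil e/2\rceil$ and

$$2(q+1+k)\le(e+1)(p+1)+1-(e-1)(t-2).$$

The left side is even, so $c_4\le\lceil(e+1)/2\rceil\le e\le n-2$. Therefore $(t-1)c_3+c_4\le t(e+1)/2$. Unless $D=\{n-1,n\}$, this is at most $s/2$, and (8) follows by integrality.

Let $D=\{n-1,n\}$ and $p\ge4$. For $q\ge3$, we have $c_3+c_4\le2\lceil q/5\rceil+1\le q$. For $q=2$ and $p\ge6$, we have $c_3=c_4=1$. This leaves exceptions (c) and (d).

**The exceptions.**

(a) *$D=\{4\}$, $P=3$.* The three 1-stars $\{x_i^3x_{i+1},\,x_i^3x_{i+2},\,x_i^2x_{i+1}^2\}$, with indices modulo 3, are disjoint. By Lemma 4.2 they resolve three sources.

(b) *$t=2$, $P=4$.* By Case 1, $S_3(\{n\})$ resolves $n-1=s-e$ sources. By (9), $s-e\le3e$, so $S_3(D)$ does too, by (V). Since $s\ge2e+1$, condition (6) holds with $p=3$ and $q=e$. This gives $s=\phi_D(4)$ sources.

(c) *$D=\{3,4\}$, $P=6$.* At each of $x_1,\dots,x_4$, take the 2-star with $g_3=g_4=1$, listing $x_5,x_6$ first. At $x_5$, take the 1-star with $g_4=1$, listing $x_6$ first. These stars are disjoint. The remaining rows include $\kappa_4x_6^3x_j$ for $j\le5$, $\kappa_4x_1^2x_2^2$ and $\kappa_3x_6^2x_5$. With $u_6=0$, these force $u_j=-\lambda_4$, then $\lambda_4=0$, and then $\lambda_3=0$. Lemma 4.2 gives $8+1+1=10$ sources.

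(d) *$D=\{2,3\}$, $p\ge4$ even.* Use the two-variable step, replacing its second star by

$$\{\kappa_2yx_j:j\le p+1\}\cup\{\kappa_3y^2x_1,\ \kappa_3yx_1^2\}.$$

This set has the same size and resolves one source. It is separated by $u_y=0$, $u_1=-1$, $u_j=-3$ for $j>1$, $\lambda_2=7/2$ and $\lambda_3=5/2$. It leaves both third-order rows for $p\ge k+1$ variables, so Lemma 4.5 applies. □

### A.3 PROOF OF THEOREM 5.1

For parts 1 and 2, it suffices to use the subtable supplied by Proposition 4.6, whose set of orders we rename $D$. Let $\widehat Y$ be the Zariski closure of the set of vectors $(\alpha(\theta))_{\alpha\in S_p}$. It is the cone over an irreducible projective variety $Y\subset\mathbb P^Q$, which lies in no hyperplane. A vector $(\alpha(\theta))$ with nonzero entries determines its loadings up to scale, through the ratios $x_i^{n-1}x_j/(x_i^{n-2}x_j^2)$.

**Part 1.** The sum map $\widehat Y^r\to\mathbb C^{S_p}$ has generically injective differential, so it is generically finite. Tuples in which some summand has a zero entry have an image of smaller dimension. A generic table thus has finitely many decompositions, and each determines its loadings.

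**Part 2.** We use two known results for an irreducible $Y\subset\mathbb P^Q$ that lies in no hyperplane.

- *Massarenti & Mella (2024, Theorem 1.5).* Suppose that $(r+1)\dim Y+r\le Q$, that the $(r+1)$-secant variety has dimension $(r+1)\dim Y+r$, and that the Gauss map of $Y$ is generically finite. Then a general point of the $r$-secant variety lies on exactly one $(r-1)$-plane spanned by $r$ points of $Y$.
- *The trisecant lemma (Chiantini & Ciliberto, 2002).* If $r\le Q-\dim Y$, the span of $r$ general points of $Y$ meets $Y$ only in those points.

Since $S_p$ resolves $r+1$ sources, all the dimension hypotheses hold. It remains to check the Gauss map, which sends a point to its tangent space.

The tangent space of $\widehat Y$ at a generic $\theta$ is $\{(\alpha(\theta)\eta(\alpha))_\alpha:\eta\in V\}$. If it is stationary in a direction $\xi$, then the pointwise product $\xi\eta$ belongs to $V$ for every $\eta\in V$.

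Take $\eta(\alpha)$ to be the exponent of $x_i$ in $\alpha$. Then $\xi\eta$ vanishes on all rows without $x_i$. As $p\ge3$ and $n\ge3$, those rows resolve one source on the other variables. So $\xi\eta$ is a multiple of $\eta$, and $\xi$ is constant on the rows containing $x_i$. Any two variables share a row, so $\xi$ is constant on $S_p$. This is the zero direction on $Y$, and hence the Gauss map is generically finite.

By dimension, a generic table is not a sum of fewer than $r$ elements of $\widehat Y$. The summands of any decomposition therefore span the unique plane above. By the trisecant lemma, they are proportional to the true summands.

**Part 3.** We return to the original $D$. Near generic real parameters, the set of parameters with a given table is a manifold. Its tangent space is the kernel of (4), and its nearby points are realized by noise distributions.

Finite identification thus forces every kernel vector to have all $u_z=0$ after normalization. Put $N_d=(d-1)\binom p2$. By (V), the rank of (4) is then $r(p-1)+\sum_d\min(r,N_d)$. This cannot exceed $\sum_dN_d$, so

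$$r(p-1)\le\sum_{d\in D}\max(N_d-r,0). \tag{10}$$

If (10) fails for one $r$, it fails for all larger $r$. For $t=1$, it says exactly that $r\le\phi_D(p)$.

For $t\ge2$, take $r=\lfloor\phi_D(p)\rfloor+1\ge\phi_D(p)+\frac12$. Since $p\ge2s$, we have $r\le\binom p2$, so (10) becomes $r(p+t-1)\le s\binom p2$. By (3), this requires $p+t-1\le st(t-1)$, contrary to the hypothesis. □

### A.4 PROOF OF THEOREM 5.3

Number the variables in a causal order, and treat $\boldsymbol\Lambda$, $\mathbf M$ and the noise cumulants as free parameters.

**Part 1.** It suffices to find one algebraic parameter value at which the Jacobian is injective modulo source scaling. We do so for the complete DAG at $\boldsymbol\Lambda=0$, which covers every subgraph.

The derivatives in the cumulants of $\mathbf E_X$ are the unit vectors of the univariate rows. For $j<i$, the derivative in $\Lambda_{ij}$ has only two entries: $\kappa_2(E_{X_j})$ in row $\kappa_2x_jx_i$, and $\kappa_3(E_{X_j})$ in row $\kappa_3x_j^2x_i$.

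Let $a=1$ and $b=2$. Give $E_{X_a}$ the cumulants $(\kappa_2,\kappa_3)=(0,1)$, and give every other $E_{X_j}$ the cumulants $(1,0)$. All the derivatives above are now distinct unit vectors. Delete them and their rows. We claim that the surviving rows resolve $p-2$ sources.

The claim is trivial for $p=2$. Add a last variable $y$. Each $j\le p$ has two surviving new rows. One is $\kappa_3y^2x_j$. The other is $\kappa_2yx_j$ if $j=a$, and $\kappa_3yx_j^2$ otherwise. The set

$$\{\kappa_3y^2x_j:j\le p\}\cup\{\kappa_2yx_a,\ \kappa_3yx_b^2\}$$

resolves one source. Among the surviving rows, it is separated by $u_y=0$, $\lambda_2=1$ and $\lambda_3=2$, with $u_a=u_b=-1+\delta$ and all other $u_j=-1-\delta$. It leaves $p-2$ new rows, so Lemmas 4.2 and 4.3 prove the claim.

**Part 2.** For the complete DAG, $\mathbf T$ is an arbitrary unit lower triangular matrix. Normalize each column $\mathbf m$ of $[\mathbf T,\mathbf M]$ so that its first nonzero entry is 1. Write a table as a pair consisting of its second- and third-order parts. Let $\mathcal T$ be the image of the Jacobian.

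*Claim. For $r\le p-3$ and generic parameters, no nonzero variation $\dot{\mathbf m}$ of the free entries of a column satisfies*

$$(\dot{\mathbf m}\mathbf m^\top+\mathbf m\dot{\mathbf m}^\top,\ 0)\in\mathcal T. \tag{11}$$

For column $j$ of $\mathbf T$, append the vectors on the left of (11) to the Jacobian, one for each free entry. It suffices to show that the enlarged matrix is injective at one point.

Repeat part 1 with distinct $a,b\in\{1,2,3\}\setminus\{j\}$, and give $E_{X_j}$ the cumulants $(0,1)$ as well. The appended columns delete the rows $\kappa_2x_jx_i$ for $i>j$. Each step now leaves at least $p-3$ new rows. Starting from no sources at $p=3$, the same induction resolves $p-3$ sources.

The columns of $\mathbf M$ have the same support as the first column of $\mathbf T$, so the claim holds for them by symmetry.

For each causal order, the table is a sum of $p+r$ vectors, each ranging over the closed irreducible cone determined by its column's support. By part 1, these sum maps are generically finite, and their image closures have equal dimension. If a generic table also arises from a second order, the two closures therefore coincide. Proper closed subsets of the parameter spaces have smaller images. Hence every decomposition of a generic table is itself generic, and the corresponding sum map is locally an isomorphism onto the common image.

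Let $\sum_zv_z=\sum_zv'_z$ be two decompositions, with columns $\mathbf m_z$ and $\mathbf m'_z$. For $c$ near $(1,\dots,1)$, we can write

$$\sum_zc_zv_z=\sum_zv'_z(c) \tag{12}$$

with $v'_z(c)$ analytic in $c$. The tangent space at this point is the sum of the tangent spaces of the cones at the $c_zv_z$. It therefore equals $\mathcal T$ for all $c$.

Computed from the second decomposition, it contains $(\mathbf m'_z(c)\mathbf m'_z(c)^\top,0)$, the derivative in that column's variance. Differentiating this inclusion and using the claim shows that every $\mathbf m_z'(c)$ has zero derivative. Differentiating the second-order part of (12) in $c_z$ now gives

$$\mathbf m_z\mathbf m_z^\top\in\operatorname{span}\{\mathbf m'_w\mathbf m_w'^\top:1\le w\le p+r\}.$$

Any $p$ of the $\mathbf m'_w$ are independent, because they consist of a basis and generic vectors. By Sylvester's rank inequality, a combination with exactly $h$ nonzero coefficients has rank at least $\min(h,2p-h)$. Since $h\le2p-3$, rank one forces $h=1$.

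The true columns are pairwise nonproportional, so the two sets of columns agree up to scale. Their supports are the final segments of the causal order, which is therefore determined.

**Part 3.** There are $\binom p2+r(p-1)$ free loadings. In order $d$, the derivatives in the noise cumulants have rank $p+\min(r,N_d)$. Indeed, the triangular columns contribute $p$ independent vectors, and each generic column raises the rank until it is full. As in the derivation of (10), finiteness requires

$$\binom p2+r(p-1)\le\max(N_2-r,0)+\max(N_3-r,0).$$

At $r=p-1$ this reads $p^2-1\le p^2-p$, which is false. It remains false for larger $r$. □

## B RELATED WORK

### B.1 FACTOR ANALYSIS AND INDEPENDENT COMPONENT ANALYSIS

Ledermann (1937) gave the counting bound for covariance-based factor analysis, where loadings are determined at best up to rotation. Theorem 5.1 is an analogue for pairwise cumulants with no rotational ambiguity. Mooijaart (1985) and Bonhomme & Robin (2009) remove the rotation using higher moments, and Wang & Seigal (2024) recover overcomplete mixing matrices from second- and fourth-order cumulant tensors. These works use cumulants of three or more distinct variables, which TD does not compute.

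### B.2 HIGHER-ORDER CUMULANTS FOR CAUSAL DISCOVERY

Schkoda et al. (2024) and Cai & Hara (2026) find causal orders from bivariate rank conditions. With $r$ confounders of a pair, they use orders up to $r+2+\lceil(\sqrt{8r+17}-3)/2\rceil$. Nath & Yuan (2026) identify $r$ latent slopes of one pair from a single order of at least $2r$. These results are constructive, and the first two cover sparse graphs. Theorem 5.3 shows that, for the generic complete DAG, order three already suffices when $r\le p-3$.

### B.3 SECANT VARIETIES

Sharp thresholds for complete symmetric tensors are due to Alexander & Hirschowitz (1995) and Chiantini et al. (2017). They do not transfer to the pairwise table, which discards most tensor entries. Guo et al. (2021) decompose tensors from the complementary entries, whose indices are all distinct.

Lemma 4.2 is a two-block form of the tropical degeneration of Draisma (2008). Splitting a source between two steps is similar in spirit to the differential Horace method of Alexander and Hirschowitz. Varying the weights in (12) is the standard contact-locus argument (Chiantini & Ciliberto, 2002; Chiantini & Ottaviani, 2012). The passage from finite to unique identification in Theorem 5.1 rests on Massarenti & Mella (2024).
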